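\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\xu}{\bar{\mathbf{x}}}
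\newcommand{\yu}{\bar{\mathbf{y}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}[1]{[\![#1]\!]}

\title{Lower complexity bounds of symmetric methods with exact linear algebra for explicit bilinear saddle-point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods solve convex-concave bilinear saddle-point problems at the rate $O(1/t)$. Ouyang and Xu proved that this rate is optimal when the coupling matrix is hidden behind a matrix-vector oracle. A solver usually has the matrix, however, and their hard instances are then solved by one linear system. We prove, without any complexity-theoretic assumption, that the same barrier holds for explicitly given problems with sign constraints, for all \emph{symmetric} methods of a fixed order $k$. Such a method stores unlimited information for every $k$-tuple of rows and columns, updates it by arbitrary rules, and obtains exact matrix products, inverses and spectral functions in a constant number of rounds, but it cannot use the numbering of the rows and columns. The class contains the standard deterministic first-order, splitting, Newton and interior-point iterations. For every $t$ we construct one instance, of dimension quasi-polynomial in $t$, on which all these methods have error $\Omega(1/t)$ after $t$ rounds. In polynomial dimension the bound is $\Omega(1/t^{1+\delta})$ for any fixed $\delta>0$. In quasi-polynomial dimension we also obtain $\Omega(1/t^2)$ under strong convexity, and $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds for nonnegative quadratic programs with condition number $\kappa$. The quasi-polynomial-dimension bounds are attained by accelerated first-order methods. All bounds count rounds, not total work.

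\medskip
\noindent{\bf Keywords} Convex optimization, saddle-point problems, linear programming, second-order methods, symmetric computation, lower complexity bound

\medskip
\noindent{\bf Mathematics Subject Classification} 90C25, 90C05, 90C51, 90C60, 68Q17
\end{abstract}

\section{Introduction}

Large convex programs are often solved through the bilinear saddle-point problem (SPP)
\begin{equation}\label{eq:spp}
\phi^*:=\min_{\vx\in X}\Big\{\phi(\vx):=f(\vx)+\max_{\vy\in Y}\,\langle \vA\vx-\vb,\vy\rangle\Big\},
\end{equation}
where $\vA\in\RR^{m\times n}$, the sets $X$ and $Y$ are simple and convex, and $f$ is convex with $L_f$-Lipschitz gradient. The choice $Y=\RR^m$ gives the affinely constrained problem
\begin{equation}\label{eq:eco}
\min_{\vx\in X}\big\{f(\vx):\ \vA\vx=\vb\big\}.
\end{equation}
If $X$ and $Y$ have Euclidean radii $R_X$ and $R_Y$, then $t$ iterations of a first-order method reach the error
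\begin{equation}\label{eq:upper}
O\Big(\frac{L_fR_X^2}{t^2}+\frac{\|\vA\|R_XR_Y}{t}\Big);
\end{equation}
see \cite{Nes05,CLO14}. Ouyang and Xu \cite{OX} showed that, in high dimension, \eqref{eq:upper} cannot be improved by a deterministic method that sees $f$ and $\vA$ only through the oracle $(\vx,\vy)\mapsto(\nabla f(\vx),\vA\vx,\vA^\top\vy)$.

Their theorem rests on the method's ignorance of the data. In linear and quadratic programming there is no such ignorance. A solver can rescale $\vA$, project onto $\{\vA\vx=\vb\}$, or solve a new weighted least-squares problem at each iteration. On the instances of \cite{OX} this ends the matter, since their solutions are given by one linear system. Linear algebra can also improve the exponent for a whole problem class: games between a Euclidean ball and a simplex are solved to accuracy $\varepsilon$ by $\widetilde O(\varepsilon^{-2/3})$ linear systems \cite{CJJ20,KOS26b}. It is therefore natural to ask whether the exponents in \eqref{eq:upper} belong to the problem or only to the oracle.

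\subsection{Main goal}

We study the following question.
\begin{center}
\fbox{\parbox{0.88\linewidth}{If all the data are given and exact linear algebra has unit cost, can a method beat the rate \eqref{eq:upper} on large-scale SPPs?}}
\end{center}
Some restriction on the method is needed, since an arbitrary function of the data could return the solution at once. We use a property shared by the usual iterations of continuous optimization: they operate on vectors, matrices and tensors of bounded order, and they ignore how the variables and constraints are numbered.

Let $f(\vx)=\frac12\vx^\top\vH\vx-\vh^\top\vx$ up to a constant, so that the data are $(\vH,\vh,\vA,\vb)$. Let $V$ be the disjoint union of the sets of row indices and column indices.

\begin{definition}[symmetric method]\label{def:method}
A \emph{symmetric method of order $k\ge2$} keeps a state $\Phi(\vv)$, of unrestricted size, for every $\vv=(v_1,\dots,v_k)\in V^k$. We write $\Phi(v,w)$ for $\Phi(v,w,\dots,w)$ and $\Phi(v)$ for $\Phi(v,\dots,v)$. The initial state $\Phi^{(0)}(\vv)$ records which entries of $\vv$ coincide, which of them are rows, and all entries of the data that they index. One \emph{round} is the simultaneous update
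\begin{equation}\label{eq:round}
\Phi^{(j+1)}(\vv)=\cI_j\big(\cE^{(j)}(\vv),\,\cW^{(j)}(\vv)\big),\qquad \vv\in V^k,
\end{equation}
where $\cI_j$ is an arbitrary function and its two arguments are the following multisets.
\begin{itemize}
\item $\cE^{(j)}(\vv)$ has one element for each $\vw\in V^k$. This element lists the states $\Phi^{(j)}$ of all $k$-tuples that can be formed from the $2k$ entries of $(\vv,\vw)$, in a fixed order of positions.
\item $\cW^{(j)}(\vv)$ has one element for each finite sequence $w_0,\dots,w_L$ in $V$ with $L\ge1$, $w_0=v_1$ and $w_L=v_2$. This element is the list $\big(\Phi^{(j)}(w_0,w_1),\dots,\Phi^{(j)}(w_{L-1},w_L)\big)$.
\end{itemize}
After $t$ rounds the method outputs $(\xu^{(t)},\yu^{(t)})$, whose entry with index $v$ is a fixed function of $\Phi^{(t)}(v)$.
\end{definition}

This is the Weisfeiler--Leman model of computation \cite{CFI92}, strengthened by the walk refinement of \cite{LPS19}. Already for $k=2$ the states can hold any number of matrices indexed by $V\times V$, vectors indexed by $V$, and scalars. Each operation below takes $O(1)$ rounds, and any number of them can be done in parallel.
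\begin{enumerate}
\item Transposes, outer products, and arbitrary entrywise functions of stored quantities are read from $\cE$.
\item Any function of the multiset of entries of stored vectors is also read from $\cE$. Examples are inner products, ratio tests, and the scalars that determine a projection onto a ball or a simplex.
\item A product of any number of stored matrices is read from $\cW$, because its entries are sums over walks.
\item For a stored symmetric matrix $\vM$ and any $\varphi:\RR\to\RR$, the matrix $\varphi(\vM)$ takes two rounds. The first gives all powers of $\vM$. The second gives their traces, hence the spectrum, hence a polynomial that agrees with $\varphi$ on the spectrum. This yields inverses, pseudoinverses, square roots and spectral projectors.
\end{enumerate}
For example, an interior-point iteration forms a diagonal matrix $\vD$ from the current point, solves systems with matrix $\vA\vD\vA^\top$, and performs ratio tests. It takes $O(1)$ rounds. So does an iteration of the primal-dual hybrid gradient method, of the alternating direction method of multipliers with exact linear solves, or of a semismooth Newton method, with equilibration or spectral preconditioning if desired. The starting point must be obtained in the same way, as the zero and all-one vectors are. Layers of higher-order graph neural networks without node identifiers \cite{MRF19} also have the form \eqref{eq:round}.

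Our instances will not depend on the method. Hence step sizes and all other scalars may be tuned with full knowledge of the instance and written into the rules. In particular, every method that satisfies the linear span assumption of \cite{OX} is covered.

\subsection{Main results}

Throughout the paper, $k\ge2$, $t\ge1$ and $d\ge1$ are integers, and
\begin{equation}\label{eq:K}
K:=192k^2t,\qquad \rho:=K^{-1-1/d}.
\end{equation}
The instances in the next three theorems are explicit and have at most $K^{4kd+4}$ variables and at most as many rows. The parameter $d$ trades dimension for sharpness. Fix $k$. For $d=\lceil\log_2K\rceil$ we have $\rho\ge1/(2K)=\Omega(1/t)$, and the dimension is $t^{O(\log t)}$. For constant $d$ we have $\rho=\Omega(t^{-1-1/d})$, and the dimension is polynomial in $t$.

\begin{theorem}[affinely constrained problems]\label{thm:eco}
Let $\mu>0$. There is an instance of \eqref{eq:eco} with $X=\RR^n_+$ and $f(\vx)=\frac\mu2\|\vx\|^2$, with a primal-dual solution $(\vx^*,\vy^*)$, $\vx^*\ne\vzero$, such that every symmetric method of order $k$ with output $\xu^{(t)}\in X$ satisfies
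\begin{align}
\|\vA\xu^{(t)}-\vb\|&\ge\rho\,\|\vA\|\,\|\vx^*\|,\label{eq:main-feas}\\
\|\xu^{(t)}-\vx^*\|^2&\ge\frac{\rho^2\|\vA\|^2\|\vy^*\|^2}{20\mu^2}.\label{eq:main-dist}
\end{align}
The nonzero singular values of $\vA$ are within a factor $\sqrt2$ of each other.
\end{theorem}

\begin{theorem}[bilinear saddle-point problems]\label{thm:spp}
Let $L_f\ge0$ and $L_A,R_X,R_Y>0$, and put $X=\{\vx\ge\vzero:\|\vx\|\le R_X\}$ and $Y=\{\vy:\|\vy\|\le R_Y\}$. There is an instance of \eqref{eq:spp} with convex quadratic $f$, $\|\vH\|=L_f$ and $\|\vA\|=L_A$, such that every symmetric method of order $k$ with output $\xu^{(t)}\in X$ satisfies
\begin{equation}\label{eq:main-spp}
\phi(\xu^{(t)})-\phi^*\ge\tfrac12\rho^2L_fR_X^2+\rho L_AR_XR_Y.
\end{equation}
For $\mu>0$ and $R_X=\rho L_AR_Y/\mu$, there is also an instance with $f(\vx)=\frac\mu2\|\vx\|^2$ and $\|\vA\|=L_A$ on which every such method satisfies
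\begin{equation}\label{eq:main-spp-sc}
\phi(\xu^{(t)})-\phi^*\ge\frac{\rho^2L_A^2R_Y^2}{2\mu}.
\end{equation}
\end{theorem}

\begin{theorem}[nonnegative quadratic programs]\label{thm:qp}
Let $\kappa\ge33$, $t\ge\sqrt\kappa$ and $d=\lceil\log_2K\rceil$. There is a strongly convex quadratic $f$ with condition number at most $\kappa$, whose minimizer $\vx^*$ over $\RR^n_+$ is nonzero, such that every symmetric method of order $k$ satisfies
\[
\|\xu^{(t)}-\vx^*\|^2\ge\frac9{20}\exp\Big(-\frac{144k^2t}{\sqrt\kappa}\Big)\|\vx^*\|^2 .
\]
\end{theorem}

Thus, for symmetric methods of fixed order, the answer to our question is no. Section \ref{sec:spp} adds two results. For games between a simplex and a box, the bound $\Omega(1/t)$ holds in polynomial dimension. Also, \eqref{eq:main-feas} and Theorem \ref{thm:spp} survive, in a larger dimension, when the method may single out a prescribed number of rows and columns, for instance by pivoting or sampling.

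The sign constraints are essential, since an equality-constrained quadratic program over $\RR^n$ is solved in $O(1)$ rounds. Like the matrix in \cite{OX}, ours is bidiagonal, but each variable of that chain is replaced by a block of probability distributions. The constraints that enter a block are orthogonal to those that leave it, and only nonnegativity passes information from the former to the latter. The transfer is almost lossless, which produces the exact exponent. A large group of symmetries keeps a method from composing many transfers in one round.

\subsection{Literature review}

\noindent\textbf{Oracle lower bounds.} Information-based lower bounds go back to \cite{NY83}, and to \cite{Nem92} for linear operator equations. The closest work is \cite{OX}, from which we take the problem classes and the plan of confining the output to a subspace. Recent matrix-vector bounds cover randomized linear solvers \cite{DEM26} and games over a simplex, where the deterministic complexity is $\widetilde\Theta(\varepsilon^{-2/3})$ if the other player has a simplex or a Euclidean ball \cite{KS,KOS26a}. There are also bounds for second-order oracles \cite{ASS19} and for parallel queries \cite{Nem94,DG20,BJL19}. All of these hide the instance. Our model and the general oracle model of \cite{OX} are incomparable: an oracle method may ask nonsymmetric queries, while a symmetric method reads all the data.

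\smallskip
\noindent\textbf{Explicit problems.} Linear programming is P-complete \cite{DLR79}, and hardness persists under approximation and preprocessing \cite{KRR16}. These results give conditional lower bounds on parallel time. Mulmuley \cite{Mul99} proved unconditional bounds for exact flow problems in a parallel model without bit operations. Iteration bounds for interior-point methods are known for particular families of algorithms \cite{TY96}, and for arbitrary self-concordant barriers on instances with very large coefficients \cite{AGV22}. We do not know of an earlier unconditional bound on explicit instances that matches \eqref{eq:upper} for a class containing both first-order and Newton-type methods.

\smallskip
\noindent\textbf{Symmetric computation.} Linear programs can be solved without breaking symmetry \cite{ADH15}, and graph neural networks can represent their solutions and imitate interior-point methods \cite{CLW23,QCM24}. Hiding information by local translations is the idea of Cai, F\"urer and Immerman \cite{CFI92}, and our induction is a strategy in a bijective pebble game in the sense of Hella \cite{Hel96}. Lower bounds on the number of refinement rounds appear in \cite{Fur01,BN23,LPS19}. They do not involve an accuracy parameter. In the linear relaxation of a parity gadget an error can double, so a deep network of such gadgets may be violated by only an exponentially small amount. The main task here is to make the violation inversely proportional to the depth in the Euclidean norm. Our constraints are the local-marginal relaxation \cite{WJ08} of the test that compares axis-parallel lines with points \cite{BFL91}, arranged along a Gray code.

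\subsection{Notation and outline}

Unless indicated otherwise, $\|\cdot\|$ is the Euclidean or the spectral norm, and vector inequalities are entrywise. The symbol $\ind{E}$ equals $1$ if $E$ holds and $0$ otherwise. Section \ref{sec:flat} constructs the constraints and bounds the error of all vectors in a certain subspace. Section \ref{sec:sym} shows that the output of a symmetric method lies in that subspace. Section \ref{sec:spp} treats SPPs, Section \ref{sec:tight} compares with upper bounds, and Section \ref{sec:end} discusses the limits of the results.

\section{Lower bounds under a flatness assumption for affinely constrained problems}\label{sec:flat}

\subsection{Special linear constraints}\label{sec:construct}

Set
\[
J=4k,\qquad N=2\big(1+(2k+1)t\big),\qquad T=JN,\qquad \nu=Jd .
\]
Let $r$ be the least power of two with $r^d\ge N+1$, let $s$ be the power of two in $[4T,8T)$, and put $q=rs$. Since $4kt\le N\le6kt$ and $2\le r<2(N+1)^{1/d}$, we have
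\begin{equation}\label{eq:param}
K/12\le T\le K/8,\qquad r\le K,\qquad s\le K,\qquad 4rT\le1/\rho,\qquad q\le2/\rho .
\end{equation}
Let $\FF$ be the field with $q$ elements. Partition it into sets $F_1,\dots,F_r$ of size $s$.

\smallskip
\noindent\textbf{A path of boxes.} Choose distinct words $c_0,\dots,c_N\in\{1,\dots,r\}^d$ such that consecutive words differ in exactly one letter, for example the beginning of the reflected Gray code. Let $\omega_{eJ}\in\{1,\dots,r\}^\nu$ be $c_e$ with every letter repeated $J$ times. Pass from $\omega_{(e-1)J}$ to $\omega_{eJ}$ by changing the $J$ differing coordinates one at a time. This defines $\omega_0,\dots,\omega_T$ and the boxes
\[
Z_i=F_{\omega_i(1)}\times\dots\times F_{\omega_i(\nu)}\subseteq\FF^\nu,\qquad |Z_i|=s^\nu .
\]
We call $i$ the \emph{layer} and $\max\{1,\lceil i/J\rceil\}$ its \emph{stage}.

For $1\le i\le T$, let $\cL_i$ be the set of lines in $\FF^\nu$ that meet $Z_i$ and are parallel to the axis in which $\omega_{i-1}$ and $\omega_i$ differ. There are $s^{\nu-1}$ of them. Each contains $s$ points of $Z_{i-1}$ and $s$ other points of $Z_i$, and each point of these two boxes lies on exactly one line of $\cL_i$.

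\begin{lemma}\label{lem:far}
If the stages of layers $i$ and $i'$ differ by at least $2$, then every point of $Z_i$ differs from every point of $Z_{i'}$ in at least $J$ coordinates.
\end{lemma}

\begin{proof}
Let $e$ and $e'$ be the stages. The sets $\{c_{e-1},c_e\}$ and $\{c_{e'-1},c_{e'}\}$ are disjoint. Each is a Cartesian product, because its two words differ in one letter. Two disjoint products have disjoint factors in some position. The words $\omega_i$ and $\omega_{i'}$ then differ in all $J$ copies of that position, and the sets $F_1,\dots,F_r$ are disjoint.
\end{proof}

\noindent\textbf{The system $\vA\vx=\vb$.} The indices are of three kinds:
\begin{itemize}
\item a \emph{column} $(i,\ell,u)$ for $1\le i\le T$, $\ell\in\cL_i$ and each of the $q^2$ affine functions $u:\ell\to\FF$;
\item a \emph{point row} $(i,z,a)$ for $0\le i\le T-1$, $z\in Z_i$ and $a\in\FF$;
\item a \emph{mass row} $(i,\ell)$ for $1\le i\le T$ and $\ell\in\cL_i$.
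\end{itemize}
By \eqref{eq:param}, $m=Ts^{\nu+1}(r+s^{-2})\le n=Ts^{\nu+1}r^2\le K^{4kd+4}$. A \emph{fiber} is the set of columns with given $(i,\ell)$, or the set of point rows with given $(i,z)$.

Let $\chi(a)=\ind{a=0}-1/q$ for $a\in\FF$. The nonzero entries of column $(i,\ell,u)$ of $\vA$ are
\begin{equation}\label{eq:A}
\begin{cases}
-\chi(u(z)-a)&\text{in row }(i-1,z,a),\quad z\in\ell\cap Z_{i-1},\\
\phantom{-}\chi(u(z)-a)&\text{in row }(i,z,a),\quad z\in\ell\cap Z_i,\ \text{ if }i<T,\\
\phantom{-}q^{-1/2}&\text{in row }(i,\ell).
\end{cases}
\end{equation}
The vector $\vb$ equals $-\chi(a)$ in the rows $(0,z,a)$, equals $q^{-1/2}$ in the mass rows, and vanishes elsewhere.

For $\vx\ge\vzero$, the system says that each line carries a probability distribution on its affine functions, that lines of consecutive layers induce the same distribution of values at a common point of the box between them, and that the value is $0$ on $Z_0$. It is solved by
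\begin{equation}\label{eq:xo}
x^\circ_{(i,\ell,u)}=\ind{u=0},\qquad\text{for which}\qquad\|\vx^\circ\|^2=Ts^{\nu-1}.
\end{equation}

\begin{lemma}\label{lem:norm}
The nonzero singular values of $\vA$ are $\sqrt q$ and $\sqrt{2q}$.
\end{lemma}

\begin{proof}
If $z\ne z'$ lie on a line $\ell$, then $u\mapsto(u(z),u(z'))$ is a bijection onto $\FF^2$. As $\chi$ has sum zero, for all $z,z'\in\ell$ we get
\begin{equation}\label{eq:orth}
\sum_u\chi(u(z)-a)=0,\qquad \sum_u\chi(u(z)-a)\,\chi(u(z')-a')=q\,\ind{z=z'}\,\chi(a-a').
\end{equation}
So $\vA\vA^\top$ is block diagonal, with one block for each fiber of point rows and one for each mass row. The matrix $\Pi=(\chi(a-a'))_{a,a'}$ is an orthogonal projector. The block of the fiber $(i,z)$ is $q\Pi$ if $i=0$ and $2q\Pi$ otherwise. The block of a mass row is $q$.
\end{proof}

\subsection{Lower bounds over flat vectors}

The following subspace plays the role that a Krylov subspace plays in \cite{OX}.

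\begin{definition}[flatness]
A vector $\vx\in\RR^n$ is \emph{flat} if it is constant on every fiber of columns in the layers $i>T/2$.
\end{definition}

For a column $(i,\ell,u)$, let $\alpha$ and $\beta$ be the numbers of zeros of $u$ in $\ell\cap Z_{i-1}$ and in $\ell\cap Z_i$. A nonzero affine function has at most one zero, so
\begin{equation}\label{eq:zeros}
\alpha=\beta=s\quad\text{if }u=0,\qquad\qquad \alpha,\beta\in\{0,1\}\quad\text{if }u\ne0 .
\end{equation}

\begin{lemma}\label{lem:feas}
Every flat $\vx\ge\vzero$ satisfies $\|\vA\vx-\vb\|\ge\rho\|\vA\|\|\vx^\circ\|$.
\end{lemma}

\begin{proof}
Let $\vy$ equal $\ind{a=0}$ in the point rows and $\sqrt q$ in the mass rows. For $i<T$, \eqref{eq:A} and \eqref{eq:zeros} give
\[
(\vA^\top\vy)_{(i,\ell,u)}=\beta-\alpha+1\ge0 .
\]
For $i=T$ the entry is $1-\sum_{z\in\ell\cap Z_{T-1}}\chi(u(z))$, whose average over the fiber is $1$ by \eqref{eq:orth}. Since $\vx$ is nonnegative and constant on the fibers of layer $T$, we obtain $\langle\vA\vx,\vy\rangle\ge0$. Also,
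\[
-\langle\vb,\vy\rangle=s^\nu\Big(1-\frac1q-\frac Ts\Big)\ge\frac{s^\nu}2,
\qquad
\|\vy\|^2=(1+r)Ts^\nu\le2rTs^\nu=\|\vA\|^2\|\vx^\circ\|^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:param},
\[
\frac{\|\vA\vx-\vb\|}{\|\vA\|\|\vx^\circ\|}\ge\frac{\langle\vA\vx-\vb,\vy\rangle}{\|\vy\|\,\|\vA\|\|\vx^\circ\|}\ge\frac1{4rT}\ge\rho .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dist}
Let $0<\theta\le1$ and $x^\theta_{(i,\ell,u)}=\theta^i\ind{u=0}$. Every flat $\vx$ satisfies $\|\vx-\vx^\theta\|^2\ge\frac9{20}\theta^T\|\vx^\theta\|^2$.
\end{lemma}

\begin{proof}
In $\RR^{q^2}$, the squared distance from a standard basis vector to the constant vectors is $1-q^{-2}\ge\frac9{10}$. Hence
\[
\|\vx-\vx^\theta\|^2\ge\frac9{10}s^{\nu-1}\sum_{i=T/2+1}^{T}\theta^{2i}
=\frac9{10}\theta^Ts^{\nu-1}\sum_{i=1}^{T/2}\theta^{2i}\ge\frac9{20}\theta^T\|\vx^\theta\|^2.\qedhere
\]
\end{proof}

\subsection{Solutions of the strongly convex instances}

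\begin{lemma}\label{lem:mult}
The problem $\min\{\frac\mu2\|\vx\|^2:\vA\vx=\vb,\ \vx\ge\vzero\}$ has the solution $\vx^\circ$ and a multiplier $\vy^*$ with $\|\vA\|\|\vy^*\|\le3\mu\|\vx^\circ\|/\rho$.
\end{lemma}

\begin{proof}
By scaling we may take $\mu=1$. Put $\lambda_i=2(T-i)/s\in[0,\frac12]$, so that $\lambda_T=0$. Let $\vy^*$ equal $-\lambda_i\ind{a=0}$ in row $(i,z,a)$ and $-\sqrt q\,(1-2/q)$ in the mass rows. Then
\[
(\vA^\top\vy^*)_{(i,\ell,u)}=\lambda_{i-1}\Big(\alpha-\frac sq\Big)-\lambda_i\Big(\beta-\frac sq\Big)-1+\frac2q=\lambda_{i-1}\alpha-\lambda_i\beta-1 .
\]
By \eqref{eq:zeros} this equals $1$ for $u=0$ and is negative otherwise. So $\vx^\circ-\vA^\top\vy^*$ is nonnegative and vanishes on the support of $\vx^\circ$. Together with $\vA\vx^\circ=\vb$, these are the optimality conditions. Finally,
\[
\|\vy^*\|^2\le\tfrac14Ts^\nu+qTs^{\nu-1}\le\tfrac98q\|\vx^\circ\|^2,
\]
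and hence $\|\vA\|\|\vy^*\|\le\frac32q\|\vx^\circ\|\le3\|\vx^\circ\|/\rho$.
\end{proof}

\begin{lemma}\label{lem:geom}
Let $2/s\le\eta<1$, $\theta=1-\eta$ and $\mu=s\eta^2/2$. There is a vector $\vc$, constant on every fiber of columns, such that $\vx^\theta$ minimizes
\begin{equation}\label{eq:qp}
f(\vx)=\tfrac12\|\vA\vx-\vb\|^2+\tfrac\mu2\|\vx\|^2+\vc^\top\vx
\end{equation}
over $\RR^n_+$.
\end{lemma}

\begin{proof}
Put $\delta_i=\eta\theta^i$ for $i<T$ and $\delta_T=0$. The residual $\vA\vx^\theta-\vb$ equals $\delta_i\chi(a)$ in row $(i,z,a)$. Since $\sum_a\chi(u(z)-a)\chi(a)=\chi(u(z))$, the vector $\vg=\vA^\top(\vA\vx^\theta-\vb)+\mu\vx^\theta$ has entries
\[
g_{(i,\ell,u)}=\delta_i\beta-\delta_{i-1}\alpha+\mu\theta^i\ind{u=0}+\gamma_i,
\]
where $\gamma_i$ depends only on $i$. Define $c_{(i,\ell,u)}=-g_{(i,\ell,0)}$. Then $\nabla f(\vx^\theta)=\vg+\vc$ vanishes where $u=0$. Where $u\neq0$, \eqref{eq:zeros} shows that it is at least
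\[
(s-1)\delta_{i-1}-s\delta_i-\mu\theta^i\ge\theta^{i-1}\big(s\eta^2-\eta-\mu\big)\ge0 .
\]
Thus $\vx^\theta$ satisfies the optimality conditions.
\end{proof}

\section{Lower complexity bounds of symmetric methods}\label{sec:sym}

We now remove the flatness assumption. Let $\cP$ be the space of multilinear polynomials on $\FF^\nu$, that is, those of degree at most one in each variable. Every $p\in\cP$ is affine on each axis-parallel line. So the additive group $\cP$ acts on the indices by
\[
p\cdot(i,\ell,u)=(i,\ell,u+p|_\ell),\qquad p\cdot(i,z,a)=(i,z,a+p(z)),\qquad p\cdot(i,\ell)=(i,\ell).
\]
The action is transitive on every fiber. Call a matrix $\vM$ \emph{invariant} if $M_{p\cdot v,\,p\cdot w}=M_{v,w}$ for all $p,v,w$. By \eqref{eq:A}, $\vA$ is invariant, and hence so is $\vA^\top\vA$.

It is convenient to allow any number of \emph{inert} indices, which are fixed by $\cP$. The mass rows are regarded as inert. Each inert index forms a fiber by itself and is assigned stage $1$. All other indices have the stage of their layer.

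\begin{proposition}\label{prop:flat}
Suppose that $V$ consists of fibers from Section \ref{sec:construct}, including all fibers of columns, and of inert indices. Suppose that the matrices in the data are invariant, and that the vectors in the data are constant on every fiber of stage greater than $1$. Then the output of a symmetric method of order $k$ after $t$ rounds is constant on every fiber of stage greater than $1+(2k+1)t=N/2$. In particular, its restriction to the columns of $\vA$ is flat.
\end{proposition}

We derive two of the main theorems first and prove the proposition afterwards.

\subsection{Lower complexity bounds}

The vectors $\vb$ and $\vA^\top\vb$ are constant on all fibers of layers $i\ge2$, because $\vb$ is supported on layer $0$ and on the mass rows. Hence Proposition \ref{prop:flat} applies to both instances below.

\begin{proof}[Proof of Theorem \ref{thm:eco}]
Take the instance of Lemma \ref{lem:mult}, with $\vx^*=\vx^\circ$. The output is flat, so Lemma \ref{lem:feas} gives \eqref{eq:main-feas}. Lemma \ref{lem:dist} with $\theta=1$ and Lemma \ref{lem:mult} give
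\[
\|\xu^{(t)}-\vx^*\|^2\ge\frac9{20}\|\vx^\circ\|^2\ge\frac{\rho^2\|\vA\|^2\|\vy^*\|^2}{20\mu^2}.
\]
The claim on singular values is Lemma \ref{lem:norm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qp}]
Here $r=2$, so $\|\vA\|^2=4s$. Let $\eta=\sqrt{8/(\kappa-1)}$. Then $\eta\le\frac12$ and $2/\sqrt\kappa\le\eta\le3/\sqrt\kappa$. Since $s\ge t\ge\sqrt\kappa$, Lemma \ref{lem:geom} applies. The function \eqref{eq:qp} has the invariant Hessian $\vA^\top\vA+\mu\vI$, with condition number at most $1+4s/\mu=\kappa$. The output is flat, and Lemma \ref{lem:dist} finishes the proof, because $\theta^T\ge e^{-2\eta T}$ and $T\le24k^2t$.
\end{proof}

\begin{remark}[linear programs]\label{rem:lp}
The proof of \eqref{eq:main-feas} works equally for $f=0$, so the bound applies to finding a nonnegative solution of a linear system. Take $d=1$. Then $K^2\le(K/3)^9\le s^{\nu+1}\le n\le K^{4k+4}$. Hence the relative residual is still at least $1/n$ after a number of rounds $t\ge n^{1/(4k+4)}/(192k^2)$. No symmetric method of fixed order therefore reaches accuracy $\varepsilon$ on all such systems in $(\log(n/\varepsilon))^{O(1)}$ rounds.
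\end{remark}

\subsection{Proof of Proposition \ref{prop:flat}}

The \emph{support} $\sigma(v)\subseteq\FF^\nu$ of an index $v$ is the line $\ell$ for a column $(i,\ell,u)$, the point $z$ for a point row $(i,z,a)$, and the empty set for an inert index. The support and the stage depend only on the fiber, and $p\cdot v$ depends only on the restriction of $p$ to $\sigma(v)$.

Two consequences of the construction will be used. First, for an index of layer $i$, the restriction of $p\in\cP$ to its support is determined by the values of $p$ at no more than two points of $Z_i$. Second, indices whose stages differ by at least $2$ have disjoint supports. Indeed, each point of a support in layer $i$ is within one coordinate of $Z_i$, and Lemma \ref{lem:far} applies with $J>2$.

Call $p\in\cP$ \emph{$\tau$-admissible} for a tuple of indices if it vanishes on the supports of those entries that have stage at most $\tau$. We shall show that admissible polynomials do not change the states, with a threshold $\tau$ that grows by $2k+1$ in each round.

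The first lemma handles the multiset $\cE$. Its main step is a known property of minimal dependent sets of product tensors \cite{LP23}, for which we include a proof.

\begin{lemma}\label{lem:glue}
Let $P_1,P_2\subseteq\FF^\nu$ satisfy $|P_1|+|P_2|\le J$, and suppose that each point of $P_1$ differs from each point of $P_2$ in at least $J$ coordinates. For every $p\in\cP$ there is $p'\in\cP$ with $p'=0$ on $P_1$ and $p'=p$ on $P_2$.
\end{lemma}

\begin{proof}
Let $P=P_1\cup P_2$. Call $c\in\FF^P$ a \emph{relation} if $\sum_{z\in P}c_z\tilde p(z)=0$ for all $\tilde p\in\cP$. A function on $P$ extends to an element of $\cP$ if and only if it is orthogonal to all relations. The relations are spanned by those with minimal nonempty support. It thus suffices to show that a minimal support $C$ lies in $P_1$ or in $P_2$.

By minimality, the relations supported in $C$ are the multiples of one vector $c\in\FF^C$ without zero entries. Hence $\cP|_C=c^\perp$ has dimension $|C|-1$. Let $\zeta_1,\dots,\zeta_l$ be the coordinate functions that are not constant on $C$. Let $U_j\subseteq\FF^C$ be spanned by the multilinear monomials in $\zeta_1,\dots,\zeta_j$. Then $\dim U_0=1$, $U_j=U_{j-1}+\zeta_jU_{j-1}$, and $U_l=c^\perp$.

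Suppose that $U_j=U_{j-1}$ for some $j$. Then $\zeta_jU_j\subseteq U_j$. The space $U_l$ is spanned by products of elements of $U_j$ with monomials in $\zeta_{j+1},\dots,\zeta_l$, so $\zeta_jU_l\subseteq U_l$. It follows that $\zeta_jc$ is a relation, and thus a multiple of $c$. This makes $\zeta_j$ constant on $C$, a contradiction.

The dimension therefore rises at each step, and $l\le|C|-2<J$. So $C$ cannot meet both $P_1$ and $P_2$.
\end{proof}

The next two lemmas handle the multiset $\cW$, whose walks have unbounded length.

\begin{lemma}\label{lem:pair}
Affine functions on two supports $\sigma$ and $\sigma'$ that agree on $\sigma\cap\sigma'$ have a common extension in $\cP$.
\end{lemma}

\begin{proof}
An affine function on a support extends to a polynomial that involves only the coordinate, if any, that varies on that support. This settles the case where one support contains the other. In the remaining cases, subtract such an extension so that the function on $\sigma$ is zero. Let $p'$ be the extension, of the kind just described, of the function on $\sigma'$.

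If $\sigma$ and $\sigma'$ meet, they are lines in different directions, and $p'$ vanishes at their common point. Since $p'$ is constant along $\sigma$, it is the required polynomial. If they are disjoint, some coordinate is constant on both, with different values. Multiply $p'$ by the affine function of that coordinate that equals $0$ on $\sigma$ and $1$ on $\sigma'$. The product is multilinear, since $p'$ does not involve that coordinate.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $\tau\ge1$, let $w_0,\dots,w_L$ be indices with supports $\sigma_0,\dots,\sigma_L$, and let $p$ be $(\tau+1)$-admissible for $(w_0,w_L)$. There are affine functions $\pi_j$ on $\sigma_j$, depending only on $p$, $\tau$ and the fibers of the indices, such that
\begin{enumerate}
\item[(a)] $\pi_0=p|_{\sigma_0}$ and $\pi_L=p|_{\sigma_L}$;
\item[(b)] $\pi_j=0$ whenever $w_j$ has stage at most $\tau$;
\item[(c)] $\pi_{j-1}=\pi_j$ on $\sigma_{j-1}\cap\sigma_j$ for $1\le j\le L$.
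\end{enumerate}
\end{lemma}

\begin{proof}
If no $w_j$ has stage at most $\tau$, take the restrictions of $p$. Otherwise let $j_1$ and $j_2$ be the first and last positions of such indices, and put $\pi_j=0$ for $j_1\le j\le j_2$. We define $\pi_j$ for $j<j_1$. The positions after $j_2$ are treated in the same way.

If $w_0$ has stage at most $\tau+1$, then $p$ vanishes on $\sigma_0$, and we use zero throughout. Otherwise $\sigma_0$ and $\sigma_{j_1}$ are disjoint. If two consecutive sets among $\sigma_0,\dots,\sigma_{j_1}$ are disjoint, use $p$ up to the first of them and zero from the second on.

In the remaining case, merge each run of equal consecutive supports into one. This gives supports $\varsigma_0=\sigma_0,\varsigma_1,\dots,\varsigma_l=\sigma_{j_1}$, where $\varsigma_{j-1}\cap\varsigma_j$ is a single point $z_j$. Since $\varsigma_0$ and $\varsigma_l$ are disjoint, $z_j\ne z_{j+1}$ for some $1\le j<l$. Then $\varsigma_j$ is a line. Use $p$ on the runs before $\varsigma_j$ and zero on the runs after it. On the run $\varsigma_j$, use the affine function with value $p(z_j)$ at $z_j$ and value $0$ at $z_{j+1}$.
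\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Put $\tau_j=1+(2k+1)j$. We prove by induction on $j$ that
\begin{equation}\label{eq:induct}
\Phi^{(j)}(p\cdot\vv)=\Phi^{(j)}(\vv)\qquad\text{whenever $p$ is $\tau_j$-admissible for $\vv\in V^k$.}
\end{equation}
Let $j=0$. The action of $p$ is a permutation that preserves rows, columns and all matrix entries. It fixes the entries of $\vv$ of stage $1$, and it moves the others within fibers on which the data vectors are constant. So \eqref{eq:induct} holds.

Assume \eqref{eq:induct} for $j$, and let $p$ be $\tau_{j+1}$-admissible for $\vv$. By \eqref{eq:round}, it is enough to show that each of the two multisets is the same for $\vv$ and for $p\cdot\vv$.

\smallskip
\emph{The multiset $\cE$.} Fix a sequence of $k$ fibers, and let $\vw$ range over their product. The tuple $(\vv,\vw)$ has $2k$ entries, so one of the $2k+1$ numbers $\tau_j+1,\dots,\tau_{j+1}$ is the stage of none of them. Call it $e$. Represent each support by at most two points of the box of its layer. Let $P_1$ collect the points from stages below $e$, and $P_2$ those from stages above $e$. There are at most $4k=J$ points in all.

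By Lemmas \ref{lem:far} and \ref{lem:glue}, some $p'\in\cP$ vanishes on the supports of stage below $e$ and agrees with $p$ on those of stage above $e$. We use the same $p'$ for the whole product of fibers. Since $e>\tau_j$, it is $\tau_j$-admissible for $(\vv,\vw)$. Since $e\le\tau_{j+1}$, it satisfies $p'\cdot\vv=p\cdot\vv$. By \eqref{eq:induct}, the element of $\cE^{(j)}(\vv)$ given by $\vw$ equals the element of $\cE^{(j)}(p\cdot\vv)$ given by $p'\cdot\vw$. The map $\vw\mapsto p'\cdot\vw$ permutes the product of fibers. Taking the union over all such products gives $\cE^{(j)}(\vv)=\cE^{(j)}(p\cdot\vv)$.

\smallskip
\emph{The multiset $\cW$.} Fix a length $L$ and the fibers of a walk $w_0=v_1,w_1,\dots,w_L=v_2$. Apply Lemma \ref{lem:walk} with $\tau=\tau_j$, and let $w_i'$ be $w_i$ translated by $\pi_i$. By (a), this is a bijection from the walks with these fibers that join $v_1$ to $v_2$ onto those that join $p\cdot v_1$ to $p\cdot v_2$. By (c) and Lemma \ref{lem:pair}, $\pi_{i-1}$ and $\pi_i$ have a common extension in $\cP$. By (b), that extension is $\tau_j$-admissible for $(w_{i-1},w_i)$. Hence \eqref{eq:induct} gives $\Phi^{(j)}(w_{i-1}',w_i')=\Phi^{(j)}(w_{i-1},w_i)$ for every $i$. Taking the union over lengths and fibers gives $\cW^{(j)}(\vv)=\cW^{(j)}(p\cdot\vv)$, and the induction is complete.

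\smallskip
If an index $v$ has stage greater than $\tau_t$, then every $p\in\cP$ is $\tau_t$-admissible for $(v,\dots,v)$. By transitivity, $\Phi^{(t)}$ is constant on the fiber of $v$, and so is the output. The layers of stage greater than $\tau_t=N/2$ are exactly the layers $i>T/2$.
\end{proof}

\section{Lower complexity bounds on bilinear saddle-point problems}\label{sec:spp}

By weak duality, each bound on $\phi(\xu^{(t)})-\phi^*$ in this section is also a bound on the duality gap.

\subsection{Euclidean domains}

\begin{proof}[Proof of Theorem \ref{thm:spp}]
Normalize the system of Section \ref{sec:construct} by $\hat\vA=\vA/\|\vA\|$ and $\hat\vb=\vb/(\|\vA\|\|\vx^\circ\|)$. Then $\hat\vA\vx=R_X\hat\vb$ has a nonnegative solution of norm $R_X$. By Lemma \ref{lem:feas} and homogeneity,
\begin{equation}\label{eq:scaled}
\|\hat\vA\vx-R_X\hat\vb\|\ge\rho R_X\qquad\text{for every flat }\vx\ge\vzero .
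\end{equation}
Use the coupling matrix $L_A\hat\vA$ and the vector $L_AR_X\hat\vb$, so that
\[
\phi(\vx)=f(\vx)+L_AR_Y\|\hat\vA\vx-R_X\hat\vb\| .
\]
For the first claim take $f(\vx)=\frac{L_f}2\|\hat\vA\vx-R_X\hat\vb\|^2$. Then $\phi^*=0$. Proposition \ref{prop:flat} shows that the output is flat, and \eqref{eq:scaled} gives \eqref{eq:main-spp}.

For the second claim take $f(\vx)=\frac\mu2\|\vx\|^2$. Then $\phi^*\le\frac\mu2R_X^2$, whereas $\phi(\xu^{(t)})\ge\rho L_AR_XR_Y=\mu R_X^2$. The difference is at least $\frac\mu2R_X^2$, which is \eqref{eq:main-spp-sc}.
\end{proof}

\subsection{Games between a simplex and a box}

The factor $K^{1/d}$ in \eqref{eq:K} comes from the Euclidean norms in Lemma \ref{lem:feas}. It disappears in the $\ell_1$--$\ell_\infty$ geometry.

\begin{theorem}\label{thm:box}
There is an explicit instance of \eqref{eq:spp} with $m\le n\le K^{4k+4}$ and $f=0$, in which $X$ is the probability simplex, $Y=[-1,1]^m$, and all columns of the coupling matrix have $\ell_1$-norm at most $1$, such that every symmetric method of order $k$ with output $\xu^{(t)}\in X$ satisfies
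\[
\phi(\xu^{(t)})-\phi^*\ge\frac1{192k^2t}.
\]
\end{theorem}

\begin{proof}
Take $d=1$, and let $\vA'$ and $\vb'$ consist of the point rows of $\vA$ and $\vb$. The columns of $\vA'$ have $\ell_1$-norm at most $4s$. Put $S=Ts^{\nu-1}$ and use the data $\vA'/(4s)$ and $\vb'/(4sS)$. Then
\[
\phi(\vx)=\frac{\|S\vA'\vx-\vb'\|_1}{4sS},\qquad \phi^*=\phi(\vx^\circ/S)=0 .
\]
Let $y_{(i,z,a)}=\ind{a=0}$. As in Lemma \ref{lem:feas}, the vector $\vA'^\top\vy$ is at least $-1$ in the layers $i<T$, and it has average zero on each fiber of layer $T$. The output is flat by Proposition \ref{prop:flat}, and it lies in the simplex. Therefore
\[
\|S\vA'\xu^{(t)}-\vb'\|_1\ge\langle S\vA'\xu^{(t)}-\vb',\vy\rangle\ge-S+s^\nu(1-1/q)\ge s^\nu/2 .
\]
Thus $\phi(\xu^{(t)})\ge1/(8T)\ge1/K$.
\end{proof}

\subsection{Methods that single out rows and columns}

Pivoting, sampling and tie-breaking are not symmetric operations. To accommodate them, say that a method has \emph{$B$ marks} if it may attach distinct labels to at most $B$ indices. It may choose them at any time and by any rule, including a randomized rule or one that knows the solution. The labels become part of the states.

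\begin{theorem}\label{thm:marks}
For every integer $B\ge1$, the bound \eqref{eq:main-feas} and Theorem \ref{thm:spp} hold for every run of every symmetric method of order $k$ with $B$ marks, with $\rho/\sqrt2$ in place of $\rho$ and with dimension at most $2BK^{4kd+4}$.
\end{theorem}

\begin{proof}
Replace $\vA\vx=\vb$ by the direct sum of $2B$ copies. The matrix norm is unchanged, and the repeated vector $\vx^\circ$ is the nonnegative solution of least norm, with norm $\sqrt{2B}\|\vx^\circ\|$. Define the instances from this system as before.

Fix a run. It can be reproduced by a method that receives the labels as an additional data vector at the start. At least $B$ copies contain no label. For each such copy, let $\cP$ act on that copy and regard all other indices as inert. The matrices are block diagonal and hence invariant, and the label vector is constant on every fiber. Proposition \ref{prop:flat} shows that the output is flat on this copy.

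By Lemma \ref{lem:feas}, the residual of the direct sum is at least $\sqrt B\rho\|\vA\|\|\vx^\circ\|$, up to the scaling of the instance. This proves \eqref{eq:main-feas}, and \eqref{eq:scaled} for the output, with $\rho/\sqrt2$. The rest of the proof of Theorem \ref{thm:spp} is unchanged.
\end{proof}

Since $B$ is arbitrary, the number of marks can be as large as $n^{1-\delta}$ for any fixed $\delta>0$, at the price of a polynomial increase in the dimension.

\section{On the tightness of the lower complexity bounds}\label{sec:tight}

Fix $k$ and take $d=\lceil\log_2K\rceil$, so that $\rho=\Theta(1/t)$. On the domains considered here, the following methods are symmetric of order $2$ and use $O(1)$ rounds per iteration.

\subsection{Affinely constrained problems and quadratic programs}

Apply the accelerated projected gradient method \cite{BT09} to $\frac12\|\vA\vx-\vb\|^2$ on $\RR^n_+$, starting from zero. After $t$ iterations the residual is at most $2\|\vA\|\|\vx^*\|/(t+1)$. This matches \eqref{eq:main-feas}.

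For the strongly convex problem, the dual function has a $(\|\vA\|^2/\mu)$-Lipschitz gradient. The dual error at $\vy$ is at least $\frac\mu2\|\vx(\vy)-\vx^*\|^2$, where $\vx(\vy)$ minimizes the Lagrangian. The same method, applied to the dual, thus gives
\[
\|\vx(\vy^{(t)})-\vx^*\|^2\le\frac{4\|\vA\|^2\|\vy^*\|^2}{\mu^2(t+1)^2},
\]
which matches \eqref{eq:main-dist}.

For nonnegative quadratic programs, acceleration with restarts \cite{Nes13} reduces the distance to $\vx^*$ by a factor $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. By Theorem \ref{thm:qp}, this many rounds are necessary once $\varepsilon$ is below a constant that depends only on $k$.

\subsection{Saddle-point problems}

The bound \eqref{eq:main-spp} agrees with \eqref{eq:upper} in both terms, for all prescribed values of $L_f$, $L_A$, $R_X$ and $R_Y$. The bound \eqref{eq:main-spp-sc} agrees with the $O(\|\vA\|^2R_Y^2/(\mu t^2))$ rate of the excessive gap method \cite{Nes05b}. Sherman's method \cite{She17} uses products with the coupling matrix and with its entrywise absolute value, together with entrywise operations and normalizations. It attains the rate in Theorem \ref{thm:box} up to logarithmic factors.

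Consequently, for the Euclidean problem classes above, the best dimension-free rate among all symmetric methods of a fixed order is attained, up to a constant, by a method that solves no linear system.

\section{Concluding remarks}\label{sec:end}

We have shown that the lower bounds of \cite{OX} do not require a hidden matrix. Once sign constraints are present, explicit instances enforce them against symmetric methods with exact linear algebra. Three limits of this result should be kept in mind.

First, the bounds concern the number of rounds. A sequential procedure solves our linear system by going through the layers one after another, so nothing is claimed about total work.

Second, methods that break symmetry on most of the indices are not covered. Examples are dense random sketches, Gauss--Seidel sweeps in a fixed order, and incomplete factorizations. If all indices are labeled in Definition \ref{def:method}, one round collects the whole instance. If the rules are also required to be ordinary parallel computations with polynomially many processors, a bound like that of Remark \ref{rem:lp} would separate P from NC.

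Third, the dimension is large. Interior-point methods need $\widetilde O(\sqrt n)$ iterations at inverse-polynomial accuracy \cite{NN94}, so $n$ must be at least about $t^2$ for a bound of order $1/t$ to hold. For $k=2$, Remark \ref{rem:lp} gives $\Omega(n^{1/12})$ rounds. The right exponent remains open, as does the question of whether the Euclidean bound $\Omega(1/t)$ holds without loss in polynomial dimension.

\end{document}
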